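# A Sharp Gaussian Bound on the Error of the Bethe Partition Function in the Continuous Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe partition function of a continuous attractive graphical model never exceeds the true partition function. We ask which models it approximates worst. Fix lower bounds on the curvature of the energy in each variable and upper bounds on its mixed second derivatives, and suppose that these bounds form a walk-summable matrix. We prove that among all models obeying them, attractive or not and on any hypergraph, the attractive Gaussian model has the largest error. The proof rests on an exact identity relating a model to its graph covers. The same identity gives a sharp reverse of Ruozzi's cover inequality and the exact worst-case error of naïve mean field. For smooth log-concave factors of any strength, it also gives an error bound that decays in the girth at the optimal exponential rate.

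## 1 INTRODUCTION

The Bethe approximation replaces the partition function $Z$ of a graphical model by the value $Z_{\mathrm B}$ of an optimization over locally consistent marginals. It is exact on trees, and its stationary points are the fixed points of belief propagation (Yedidia et al., 2005). For attractive models with real-valued variables, Ruozzi (2017) showed that every $M$-cover $H$ of a model $G$ satisfies $Z(H)\le Z(G)^M$, and deduced that $Z_{\mathrm B}\le Z$. He also pointed out that log-concavity alone does not make the approximation reliable: $Z_{\mathrm B}$ can be infinite for a Gaussian model that is not walk-summable (Cseke and Heskes, 2011).

These observations suggest an extremal question. Given the strength of the interactions, which potentials make the error largest? Can a non-Gaussian model be worse than every comparable Gaussian one? For example, can conditioning an attractive Gaussian field on log-concave observations increase the error?

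The closest earlier result is due to Johnson et al. (2009). For walk-summable pairwise Gaussian models, they expressed the error of belief propagation as a sum over closed walks and bounded it in terms of the girth. Their argument expands a determinant, so it is confined to Gaussians. For non-Gaussian log-concave models, Lacker et al. (2022) bounded the error of naïve mean field, and Moallemi and Van Roy (2010) proved convergence of min-sum under a diagonal dominance condition similar to ours. In the discrete setting, the worst case is known for the permanent (Anari and Rezaei, 2019; Dong and Jain, 2026), and Vontobel (2025) has studied $Z/Z_{\mathrm B}$ through 2-covers. We know of no sharp bound for non-Gaussian continuous models.

We prove two main results.

- Throughout the walk-summable range, the attractive Gaussian model is extremal (Theorem 3.6). The Gaussian walk sum is therefore a sharp error bound for a nonparametric class that includes higher-order factors, nonsmooth likelihoods and interval constraints.
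- If every factor is log-concave, walk-summability can be dropped. The error then decays exponentially in the girth, at exactly the rate exhibited by Gaussian cycles (Theorem 3.8).

Both follow from one identity, obtained by running a variant of stochastic localization (Eldan, 2013) on a cover while giving all copies of a variable the same noise.

## 2 PREREQUISITES

Let $G=(V,\mathcal A)$ be a finite hypergraph with $n=|V|$. Repeated hyperedges are allowed. A model on $G$ has energy and partition function

$$U^G(x)=\sum_{i\in V}U_i(x_i)+\sum_{\alpha\in\mathcal A}U_\alpha(x_\alpha),\qquad Z(G)=\int_{\mathbb R^n}e^{-U^G(x)}\,dx .$$

Each $U_i$ is locally Lipschitz on a nonempty open interval $I_i$ and equals $+\infty$ outside it. Each $U_\alpha$ is $C^2$ on $\mathbb R^{\alpha}$ with bounded second derivatives. The model is *attractive* if $\partial_i\partial_jU_\alpha\le0$ for all $\alpha$ and $i\ne j$. It is *compact* if every $I_i$ is bounded and $U_i$ is Lipschitz on $I_i$.

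A function $\psi$ of one variable is *$a$-convex* if $\psi(s)-as^2/2$ is convex. For $a>0$, a probability density proportional to $e^{-\psi}$ on an interval then has variance at most $1/a$ (Brascamp and Lieb, 1976).

### 2.1 The Bethe Free Energy

A family of pseudomarginals $\tau$ consists of probability densities $\tau_i$ and $\tau_\alpha$ such that $\tau_i$ is the $i$th marginal of $\tau_\alpha$ whenever $i\in\alpha$. Writing $h$ for differential entropy, set

$$\log Z_{\mathrm B}(G)=\sup_\tau\Big\{\sum_i\big[h(\tau_i)-\mathbb E_{\tau_i}U_i\big]-\sum_\alpha\Big[\mathbb E_{\tau_\alpha}U_\alpha+\mathrm{KL}\Big(\tau_\alpha\,\Big\|\prod_{i\in\alpha}\tau_i\Big)\Big]\Big\}.$$

The supremum runs over all $\tau$ with finite second moments for which the integrals converge absolutely. The moment condition is automatic when the $U_i$ are strongly convex. The mean field value $Z_{\mathrm{MF}}$ is defined by additionally requiring $\tau_\alpha=\prod_{i\in\alpha}\tau_i$.

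**Lemma 2.1.** *Let $I_i^k\uparrow I_i$ be bounded open intervals whose closures lie in $I_i$, and let $G_k$ be the compact model obtained by restricting to them. Then $Z(G_k)\uparrow Z(G)$ and $Z_{\mathrm B}(G_k)\uparrow Z_{\mathrm B}(G)$.*

*Proof.* The first claim is monotone convergence. Clearly $Z_{\mathrm B}(G_k)$ is nondecreasing and at most $Z_{\mathrm B}(G)$.

Fix an admissible $\tau$. Independently for each coordinate, keep $x_i$ if it lies in $I_i^k$, and otherwise replace it by a uniform point of $I_i^1$. This produces pseudomarginals $\tau^k$ for $G_k$. The KL terms do not increase, by data processing. The energy terms converge by dominated convergence, since $U_\alpha$ grows at most quadratically. With $p=1-\tau_i(I_i^k)$, concavity of entropy gives

$$h(\tau_i^k)\ge-\int_{I_i^k}\tau_i\log\tau_i+(1-p)\log(1-p)+p\log|I_i^1|,$$

and the right side tends to $h(\tau_i)$. □

### 2.2 Graph Covers and Walks

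An *$M$-cover* $H$ of $G$ is specified by a permutation $\pi_{i\alpha}\in S_M$ for each pair $i\in\alpha$. It has variables $(i,s)$ and factors $(\alpha,s)$ for $1\le s\le M$. The factor $(\alpha,s)$ is attached to the variables $(i,\pi_{i\alpha}(s))$, and all potentials are copied from $G$. The set $F_i$ of copies of $i$ is its *fiber*. The cover is *regular* if the automorphisms of $H$ that commute with the projection to $G$ act transitively on each fiber.

Let $H_M$ be the random cover given by independent uniform permutations.

**Theorem 2.2** (Vontobel, 2013). *If the variables take finitely many values, then $\log Z_{\mathrm B}(G)=\limsup_{M\to\infty}\frac1M\log\mathbb E\,Z(H_M)$.*

A *walk* of length $|c|=k\ge1$ is a sequence $c=(i_0,\alpha_1,i_1,\dots,\alpha_k,i_k)$ in which $i_{l-1}$ and $i_l$ are distinct elements of $\alpha_l$. It is *closed* if $i_k=i_0$. A closed walk is *contractible* if repeatedly deleting backtracks in the factor graph reduces it to a point. Let $g_i$ be the least length of a noncontractible closed walk starting at $i$, with $g_i=\infty$ if there is none. Each $g_i$ is at least the girth of $G$.

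A closed walk $c$ has $M$ lifts to $H$. Let $\operatorname{fix}(c)$ be the number of these that are closed. If $c$ is contractible, then $\operatorname{fix}(c)=M$. A closed lift of $c$ is contractible exactly when $c$ is.

### 2.3 Gaussian Domination

Fix numbers $a_i>0$, and numbers $J^\alpha_{ij}=J^\alpha_{ji}\ge0$ for distinct $i,j\in\alpha$. Let $J$ be the matrix with zero diagonal and entries $J_{ij}=\sum_{\alpha\ni i,j}J^\alpha_{ij}$. Put

$$D=\operatorname{diag}(a),\qquad A=D-J,\qquad R=D^{-1/2}JD^{-1/2},$$

and let $\rho$ be the spectral radius of $R$. By the Perron–Frobenius theorem, $A\succ0$ if and only if $\rho<1$. This condition is *walk-summability* (Malioutov et al., 2006).

**Definition 2.3.** *A model is **dominated** by $(a,J)$ if each $U_i$ is $a_i$-convex and, everywhere,*

$$\partial_i^2U_\alpha\ge0,\qquad|\partial_i\partial_jU_\alpha|\le J^\alpha_{ij}\quad(i\ne j).$$

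*The **Gaussian majorant** $G_A$ is the attractive model with $U_i=a_ix_i^2/2$ and $U_\alpha=-\sum_{i<j}J^\alpha_{ij}x_ix_j$.*

The condition $\partial_i^2U_\alpha\ge0$ is only a normalization, because moving a multiple of $x_i^2$ between $U_\alpha$ and $U_i$ changes neither $Z$ nor $Z_{\mathrm B}$. The mixed derivatives may change sign, and no upper bound is placed on the curvature of $U_i$.

Give a walk the weight $w(c)=\prod_{l=1}^{|c|}J^{\alpha_l}_{i_{l-1}i_l}/a_{i_l}$, and define

$$\Delta(G)=\sum_{c\text{ closed, noncontractible}}\frac{w(c)}{2|c|}.$$

Assume $\rho<1$. The closed walks of length $k$ at $i$ have total weight $(R^k)_{ii}\le\rho^k$, so

$$\Delta(G)\le\sum_{i\in V}\frac{\rho^{g_i}}{2g_i(1-\rho)},\qquad\sum_{c\text{ closed}}\frac{w(c)}{2|c|}=-\frac12\log\det(I-R).\tag{1}$$

A cover $H$ of a dominated model is dominated by the lifted data, with matrices $A_H$ and $R_H$. The row sums of $R_H^k$ are those of $R^k$, so $R_H$ also has spectral radius $\rho$. Counting closed lifts and using (1) gives

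$$M\Delta(G)-\Delta(H)=\sum_{c\text{ closed}}\big(M-\operatorname{fix}(c)\big)\frac{w(c)}{2|c|}=\frac12\log\frac{\det A_H}{(\det A)^M}.\tag{2}$$

## 3 THE WORST CASE

We first express $Z(G)^M/Z(H)$ through the covariances between copies of the same variable. We then bound those covariances and average over covers.

### 3.1 Graph Covers and $Z_{\mathrm B}$

Let $H$ be an $M$-cover of a compact model $G$. For $t\ge0$ and $y\in\mathbb R^n$, *tilt* both models by adding $tx_i^2/2-y_ix_i$ to $U_i$. All copies of $i$ thus receive the same field. Let $m_i^G(t,y)$ and $m_v^H(t,y)$ be the tilted means, and let $\bar m_i=\frac1M\sum_{v\in F_i}m_v^H$. With the inner sum in $S_{H/G}$ taken over ordered pairs, define

$$S_{H/G}(t,y)=\sum_i\sum_{u\ne v\in F_i}\operatorname{Cov}^H_{t,y}(x_u,x_v),\qquad Q_{H/G}(t,y)=\sum_i\sum_{v\in F_i}(m_v^H-\bar m_i)^2 .$$

**Theorem 3.1.** *Let $G$ be any compact model. Let $Y_0=0$ and $dY_t=\frac12(m^G+\bar m)(t,Y_t)\,dt+dB_t$, where $B$ is a standard Brownian motion in $\mathbb R^n$. Then*

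$$\log\frac{Z(G)^M}{Z(H)}=\lim_{T\to\infty}\frac12\,\mathbb E\int_0^T\big(S_{H/G}-Q_{H/G}\big)(t,Y_t)\,dt .$$

*If $H$ is regular, then $Q_{H/G}=0$.*

The proof is in Appendix A and uses neither convexity nor attractiveness. Since $Q_{H/G}\ge0$, a bound on $|S_{H/G}|$ controls $Z(H)$ from below for every cover, and from above for regular covers. Typical covers are not regular, but the next theorem shows that this does not matter in the limit.

**Theorem 3.2.** *Let $G$ be compact. Suppose that numbers $\delta(H)\ge0$ are assigned to all covers $H$ of $G$, including $G$ itself, so that:*

*(a) $\frac12\int_0^\infty\sup_y|S_{K/H}(t,y)|\,dt\le k\,\delta(H)$ for every $k$-cover $K$ of $H$;*

*(b) $\delta(H)\le C\sum_{v\in V(H)}\theta^{g_v}$, where $C<\infty$ and $\theta\in(0,1)$ do not depend on $H$.*

*Then $|\log Z(G)-\log Z_{\mathrm B}(G)|\le\delta(G)$.*

The proof, in Appendix B, compares each cover with a regular cover lying above it. This costs $\delta(H)$, which is negligible on average because random covers have few short cycles.

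### 3.2 Covariance Inequalities

The first estimate is known. It is a form of the covariance bounds of Föllmer (1982) and of Otto and Menz (Menz, 2014, Theorem 2.3). Appendix C gives a proof that allows our nonsmooth potentials.

**Lemma 3.3.** *If a compact model is dominated by $(a,J)$ and $A\succ0$, then $|\operatorname{Cov}(x_u,x_v)|\le(A^{-1})_{uv}$ for all $u,v$.*

For the second estimate, let $\lambda,L>0$. Call a model *$(\lambda,L)$-convex* if each $U_i$ is $\lambda$-convex and $0\preceq\nabla^2U_\alpha\preceq L_\alpha I$, where $\sum_{\alpha\ni i}L_\alpha\le L$ for every $i$. This property passes to covers. Put

$$\kappa=1+\frac L\lambda,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Lemma 3.4.** *In a compact $(\lambda,L)$-convex model, let $F$ be a set of variables no two of which are joined by a walk of length less than $g$. Then*

$$\Big|\sum_{u\ne v\in F}\operatorname{Cov}(x_u,x_v)\Big|\le|F|\,\frac{L}{\lambda(\lambda+L)}\,q^{g-1}.$$

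The proof, also in Appendix C, applies the polynomial approximation method of Demko et al. (1984) to the covariance representation of Helffer and Sjöstrand (1994). The bound is linear in $|F|$ although the sum has about $|F|^2$ terms, and this is what condition (a) requires.

### 3.3 Combining the Estimates

We begin with the reverse cover inequality.

**Theorem 3.5.** *If $G$ is dominated by $(a,J)$ and $A\succ0$, then every $M$-cover $H$ satisfies*

$$\frac{Z(H)}{Z(G)^M}\ge\sqrt{\frac{(\det A)^M}{\det A_H}},$$

*with equality for $G_A$.*

*Proof.* The equality is the formula for a Gaussian integral. For the inequality, monotone convergence lets us assume that $G$ is compact.

The tilted cover is dominated with $a_i+t$ in place of $a_i$. Let $w_t(c)$ be the corresponding walk weights. For $u\ne v$, the Neumann series gives

$$\big((A_H+tI)^{-1}\big)_{uv}=\sum_{c:\,u\to v}\frac{w_t(c)}{a_u+t}.$$

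The walks between distinct points of a fiber are exactly the non-closed lifts of closed walks of $G$. By Lemma 3.3, for every $y$,

$$|S_{H/G}(t,y)|\le\sum_{c\text{ closed}}\big(M-\operatorname{fix}(c)\big)\frac{w_t(c)}{a_{i_0}+t}.$$

Both $\operatorname{fix}(c)$ and $w_t(c)$ are unchanged by cyclic rotation of $c$. Averaging over rotations therefore replaces the last fraction by

$$\frac{w_t(c)}{|c|}\sum_{l=1}^{|c|}\frac1{a_{i_l}+t}=-\frac1{|c|}\frac{d}{dt}w_t(c).$$

All terms are nonnegative, so we may integrate them separately. By (2),

$$\frac12\int_0^\infty\sup_y|S_{H/G}(t,y)|\,dt\le M\Delta(G)-\Delta(H).\tag{3}$$

The result follows from Theorem 3.1, the inequality $Q_{H/G}\ge0$, and (2). □

We can now answer the question posed in the introduction.

**Theorem 3.6.** *If $G$ is dominated by $(a,J)$ and $A\succ0$, then*

$$\Big|\log\frac{Z(G)}{Z_{\mathrm B}(G)}\Big|\le\log\frac{Z(G_A)}{Z_{\mathrm B}(G_A)}=\Delta(G).$$

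*Proof.* For every vector $z$ we have $z^T(D+\nabla^2\sum_\alpha U_\alpha)z\ge|z|^TA|z|$, where $|z|$ is taken entrywise. Hence $U^G$ is strongly convex and $0<Z(G)<\infty$.

To bound the error by $\Delta(G)$, we may assume by Lemma 2.1 that $G$ is compact. Apply Theorem 3.2 with $\delta=\Delta$. Condition (a) follows from (3) applied to the cover $K$ of $H$. Condition (b) follows from (1) applied to $H$.

It remains to show that $\log Z_{\mathrm B}(G_A)\le\log Z(G_A)-\Delta(G)$. Let $H$ be an $M$-cover of $G_A$. Pseudomarginals on $G_A$ can be copied to $H$, which gives the first inequality below. The second is the bound just proved, applied to $H$, and the equality is (2):

$$M\log Z_{\mathrm B}(G_A)\le\log Z_{\mathrm B}(H)\le\log Z(H)+\Delta(H)=M\big(\log Z(G_A)-\Delta(G)\big)+2\Delta(H).$$

By (1) and Lemma B.2, there are covers with $\Delta(H)=o(M)$. Divide by $M$ and let $M\to\infty$. □

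**Corollary 3.7.** *Under the conditions of Theorem 3.6, $Z(G)\le\det(I-R)^{-1/2}Z_{\mathrm{MF}}(G)$, with equality for $G_A$.*

*Proof.* Restricting the intervals cannot increase $Z_{\mathrm{MF}}$, so we may assume that $G$ is compact. Form $G^{(k)}$ by replacing each factor with $k$ copies of energy $U_\alpha/k$. This changes neither $Z$ nor $R$. Theorem 3.6 and (1) give

$$\log Z(G)\le\log Z_{\mathrm B}(G^{(k)})-\tfrac12\log\det(I-R).$$

Let $\omega_\alpha$ be the oscillation of $U_\alpha$ on $\prod_{i\in\alpha}I_i$, and let $p_\alpha=\prod_{i\in\alpha}\tau_i$. The Gibbs variational principle and Hoeffding's lemma give

$$-\tfrac1k\mathbb E_{\tau_\alpha}U_\alpha-\mathrm{KL}(\tau_\alpha\|p_\alpha)\le\log\mathbb E_{p_\alpha}e^{-U_\alpha/k}\le-\tfrac1k\mathbb E_{p_\alpha}U_\alpha+\frac{\omega_\alpha^2}{8k^2}.$$

Summing over the copies shows that $\log Z_{\mathrm B}(G^{(k)})\le\log Z_{\mathrm{MF}}(G)+O(1/k)$. Now let $k\to\infty$. Equality for $G_A$ holds because $Z_{\mathrm{MF}}(G_A)=\prod_i\sqrt{2\pi/a_i}$. □

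The last theorem allows any ratio $L/\lambda$ of interaction strength to unary curvature.

**Theorem 3.8.** *Every $(\lambda,L)$-convex model satisfies*

$$\Big|\log\frac{Z(G)}{Z_{\mathrm B}(G)}\Big|\le\frac2{1-q^2}\sum_{i\in V}\frac{q^{g_i}}{g_i}.$$

*For all $\lambda,L>0$ and $g\ge3$, a Gaussian model on the $g$-cycle attains this bound up to the factor $2/(1-q^2)$.*

*Proof.* The energy is strongly convex, so $Z(G)$ is finite. By Lemma 2.1, assume that $G$ is compact. Let $\delta(G)$ be the right side above, and define $\delta(H)$ for covers by the same formula. Condition (b) of Theorem 3.2 is immediate.

Let $K$ be a $k$-cover of $H$. A walk between two distinct copies of $v\in V(H)$ projects to a noncontractible closed walk at $v$, so its length is at least $g_v$. The tilted model on $K$ is $(\lambda+t,L)$-convex. Write $\kappa_t$ and $q_t$ for its parameters. Since $\kappa_t=\big((1+q_t)/(1-q_t)\big)^2$,

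$$\frac{L}{(\lambda+t)(\lambda+t+L)}=-\frac d{dt}\log\kappa_t=-\frac4{1-q_t^2}\frac{dq_t}{dt}.$$

Applying Lemma 3.4 to each fiber gives

$$\frac12\int_0^\infty\sup_y|S_{K/H}(t,y)|\,dt\le k\sum_{v\in V(H)}\int_0^q\frac{2s^{g_v-1}}{1-s^2}\,ds\le k\,\delta(H).$$

Fibers with $g_v=\infty$ contribute zero, because their elements lie in different components. This is condition (a), and the bound follows.

For sharpness, take the $g$-cycle with $U_i=\lambda x_i^2/2$ and $U_{ij}=L(x_i-x_j)^2/8$. This model is $(\lambda,L)$-convex. After the squares are moved into the unary terms, it is the Gaussian majorant with $a_i=\lambda+L/2$ and $J_{ij}=L/4$. Here $J_{ij}/a_i=q/(1+q^2)$, so

$$\det A=\Big(\frac L{4q}\Big)^g\prod_{j=1}^g\big|1-qe^{2\pi\mathrm ij/g}\big|^2=\Big(\frac L{4q}\Big)^g(1-q^g)^2 .$$

Apply (2) with $H$ the cycle of length $Mg$, for which $\Delta(H)\to0$ by (1). This yields $\Delta(G)=-\log(1-q^g)$. By Theorem 3.6 the error equals this number, which is at least $q^g$. The upper bound is $2q^g/(1-q^2)$. □

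## 4 DISCUSSION

First, consider attractive models. The inequalities of Ruozzi (2017) pass from boxes to our setting by Lemma 2.1. For an attractive model dominated by $(a,J)$ with $A\succ0$, we therefore have

$$\sqrt{\frac{(\det A)^M}{\det A_H}}\le\frac{Z(H)}{Z(G)^M}\le1,\qquad Z_{\mathrm B}(G)\le Z(G)\le e^{\Delta(G)}Z_{\mathrm B}(G).$$

Take an attractive Gaussian prior and multiply it by log-concave likelihoods of single variables, such as probit, logistic, Poisson or interval observations. The posterior is dominated by the prior. Whatever the data, its Bethe error is no larger than that of the prior.

Second, the constant is explicit. For pairwise models on simple graphs, Johnson et al. (2009, Corollary 1 and Theorem 5) identify $e^{-2\Delta}$ with a nonbacktracking determinant built from the Gaussian messages. On a $d$-regular graph with $a_i=1+(d-1)u^2$, $J_{ij}=u$ and $0<u<1/(d-1)$, Theorem 3.6 becomes

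$$\zeta_G(u)^{-1/2}\le Z(G)/Z_{\mathrm B}(G)\le\zeta_G(u)^{1/2},$$

where $\zeta_G$ is the Ihara zeta function.

For mean field, normalize so that $a_i=1$. Corollary 3.7 then bounds $\log(Z/Z_{\mathrm{MF}})$ by a quantity that is at most $\frac1{2(1-\rho)}\sum_{i<j}R_{ij}^2$. Over the same class, the Hessian bound of Lacker et al. (2022) gives $\frac1{(1-\rho)^2}\sum_{i<j}R_{ij}^2$ in the worst case. Their bound also applies to strongly log-concave models that are not walk-summable.

Third, walk-summability cannot be removed from Theorem 3.6. Take a connected simple graph containing a cycle, with $J_{ij}>0$ on all edges. Let $A^-$ be $A$ with the sign of one cycle edge reversed. Applying (2) to the 2-cover that crosses this edge gives $\Delta(G)\ge\frac14\log(\det A^-/\det A)$. Now scale $J$ so that $\rho\uparrow1$. In the limit, $A$ is singular. The matrix $A^-$ remains positive definite: since $x^TA^-x\ge|x|^TA|x|$, a null vector would have no zero entries and would change sign across exactly one edge of a cycle. Hence $\Delta(G)\to\infty$. When $\rho\ge1$, the dominated class contains all these scaled Gaussian models, so its error is unbounded.

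Finally, the argument tolerates nonconvex unary terms. Add to each $U_i$ a Lipschitz function of oscillation at most $\beta$. The one-variable variance bound in the proof of Lemma 3.3 is multiplied by $e^\beta$, and the conclusion becomes $|\operatorname{Cov}(x_u,x_v)|\le e^\beta\big((D-e^\beta J)^{-1}\big)_{uv}$, provided $e^\beta\rho<1$. The remaining steps are unchanged. The error is then at most $e^\beta$ times the value of $\Delta$ for $(a,e^\beta J)$.

We have not determined the exact minimum of $Z/Z_{\mathrm B}$ over a dominated class, or the best constant in Theorem 3.8.

## A PROOF OF THEOREM 3.1

We compare two solutions of Hamilton–Jacobi equations along a common diffusion, in the manner of Borell (2000). Let $\Lambda^G(t,y)$ and $\Lambda^H(t,y)$ be the logarithms of the tilted partition functions. By compactness they are smooth, and their derivatives of first and second order are bounded. Differentiating under the integral gives

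$$\partial_t\Lambda^H=-\frac12\sum_v\big(\operatorname{Var}(x_v)+(m_v^H)^2\big),\qquad\partial_{y_i}\Lambda^H=M\bar m_i,$$

$$\sum_i\partial_{y_i}^2\Lambda^H=\sum_v\operatorname{Var}(x_v)+S_{H/G}.$$

Write $\mathcal D=\partial_t+\frac12\sum_i\partial_{y_i}^2$. The variances cancel, leaving

$$\mathcal D\Lambda^H=\frac12S_{H/G}-\frac12\sum_v(m_v^H)^2,\qquad\mathcal D\Lambda^G=-\frac12\|m^G\|^2 .$$

Put $\Phi=M\Lambda^G-\Lambda^H$ and $b=(m^G+\bar m)/2$. Then $\nabla_y\Phi=M(m^G-\bar m)$, so

$$b\cdot\nabla_y\Phi=\frac M2\big(\|m^G\|^2-\|\bar m\|^2\big).$$

Since $Q_{H/G}=\sum_v(m_v^H)^2-M\|\bar m\|^2$, we obtain

$$\mathcal D\Phi+b\cdot\nabla_y\Phi=-\tfrac12\big(S_{H/G}-Q_{H/G}\big).$$

The drift $b$ is bounded and Lipschitz, so $Y$ is well defined. As $\nabla_y\Phi$ is bounded, Itô's formula yields

$$\Phi(0,0)=\mathbb E\,\Phi(T,Y_T)+\frac12\,\mathbb E\int_0^T\big(S_{H/G}-Q_{H/G}\big)(t,Y_t)\,dt .$$

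The left side is $\log\big(Z(G)^M/Z(H)\big)$. It therefore suffices to show that $\sup_y|\Phi(T,y)|\to0$.

Let $\nu$ be the product probability measure on $\prod_iI_i$ with density proportional to $\exp(y\cdot x-T\|x\|^2/2)$, and let $\xi$ be its mean. The normalizing constants cancel in $\Phi$, so

$$\Phi(T,y)=M\log\mathbb E_\nu e^{-U^G}-\log\mathbb E_{\nu^{\otimes M}}e^{-U^H}.$$

Under $\nu$, each coordinate has variance at most $1/T$. The functions $e^{-U^G}$ and $e^{-U^H}$ are Lipschitz and bounded away from zero on their boxes. When every copy of $i$ takes the value $\xi_i$, the energy $U^H$ equals $MU^G(\xi)$. Thus $M\log\mathbb E_\nu e^{-U^G}$ and $\log\mathbb E_{\nu^{\otimes M}}e^{-U^H}$ both equal $-MU^G(\xi)+O(T^{-1/2})$, uniformly in $y$. This proves the identity.

If $H$ is regular, the tilted law is invariant under automorphisms that act transitively on each fiber. The means are then constant on fibers, and $Q_{H/G}=0$. □

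## B PROOF OF THEOREM 3.2

We need two routine facts about random covers.

**Lemma B.1.** *The formula of Theorem 2.2 holds for compact models.*

*Proof.* Divide each $I_i$ into finitely many intervals, and approximate every potential by a function that is constant on the resulting cells. By uniform continuity, the sum of the uniform errors can be made smaller than any $\varepsilon>0$. Each side of the formula then changes by at most $\varepsilon$, so it suffices to treat the step model.

Consider the finite model whose states are the intervals, with their lengths absorbed into the unary potentials. It has the same partition function as the step model on every cover. It also has the same Bethe partition function. Indeed, making $\tau$ uniform within each cell preserves consistency and energy, does not decrease $h(\tau_i)$, and does not increase the KL terms. For such $\tau$ the two objectives coincide. Now apply Theorem 2.2. □

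**Lemma B.2.** *For $C>0$ and $0<\theta<1$, we have $\mathbb E\exp\big(C\sum_{v\in V(H_M)}\theta^{g_v}\big)=e^{o(M)}$.*

*Proof.* Fix $\ell$. Call a cycle in the factor graph of $H_M$ *short* if it has at most $2\ell$ edges. Let $N$ be the largest size of a family of vertex-disjoint short cycles. Below, $C_1$ and $C_2$ depend only on $G$ and $\ell$.

If $g_v\le\ell$, then $v$ is within distance $2\ell$ of a short cycle. Every short cycle meets a member of any maximum family, and degrees are bounded. Hence at most $C_1N$ variables have $g_v\le\ell$, and

$$\sum_v\theta^{g_v}\le C_1N+nM\theta^\ell .$$

A short cycle with $r$ edges is determined by its projection to $G$ and by $r$ labels in $\{1,\dots,M\}$. There are at most $C_2$ possible projections. A uniform permutation takes prescribed values at $j$ distinct points with probability at most $(M-j)!/M!\le(e/M)^j$. The powers of $M$ therefore cancel, and the expected number of ordered $k$-tuples of disjoint short cycles is at most $(C_2e^{2\ell})^k$. Consequently

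$$\Pr(N\ge k)\le\frac{(C_2e^{2\ell})^k}{k!},$$

so $\mathbb E\,e^{CC_1N}$ is bounded uniformly in $M$. The exponential growth rate in the statement thus lies between $0$ and $Cn\theta^\ell$. Let $\ell\to\infty$. □

*Proof of Theorem 3.2.* Let $H$ be an $M$-cover of $G$ with permutations $\pi_{i\alpha}$. Theorem 3.1 and (a) give

$$\log Z(H)\ge M\log Z(G)-M\delta(G).\tag{4}$$

Define an $M!$-cover $K$ of $G$ whose copies are indexed by $\sigma\in S_M$, by attaching $(\alpha,\sigma)$ to the variables $(i,\pi_{i\alpha}\sigma)$. Right multiplication acts by automorphisms, so $K$ is regular over $G$. The map $\sigma\mapsto\sigma(1)$ makes $K$ an $(M-1)!$-cover of $H$.

Apply Theorem 3.1 and (a) twice: to $K$ over $H$, using $Q_{K/H}\ge0$, and to $K$ over $G$, using $Q_{K/G}=0$. This gives

$$(M-1)!\,\big(\log Z(H)-\delta(H)\big)\le\log Z(K)\le M!\,\big(\log Z(G)+\delta(G)\big).$$

Together with (4), it follows that

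$$e^{-M\delta(G)}\le\frac{Z(H)}{Z(G)^M}\le e^{M\delta(G)}e^{\delta(H)} .$$

Take $H=H_M$ and average. By (b) and Lemma B.2, $\mathbb E\,e^{\delta(H_M)}=e^{o(M)}$. Lemma B.1 completes the proof. □

## C PROOFS OF LEMMAS 3.3 AND 3.4

*Proof of Lemma 3.3.* We use the coupling method of Dobrushin (1970).

First let $\psi_0,\psi_1$ be $a$-convex on a bounded interval, with $\psi_1-\psi_0$ being $\ell$-Lipschitz. Let $\nu_s$ have density proportional to $e^{-(1-s)\psi_0-s\psi_1}$. For any 1-Lipschitz $\varphi$,

$$\Big|\frac d{ds}\mathbb E_{\nu_s}\varphi\Big|=\big|\operatorname{Cov}_{\nu_s}(\varphi,\psi_1-\psi_0)\big|\le\ell\operatorname{Var}_{\nu_s}(x)\le\frac\ell a .$$

The first inequality comes from writing a covariance as half the expected product of increments between two independent samples. Hence the Wasserstein distance satisfies $W_1(\nu_0,\nu_1)\le\ell/a$.

Now let $\mu$ be the law of the model, and let $\mu'\propto e^{\eta x_v}\mu$. By compactness, some coupling $(X,X')$ of $\mu$ and $\mu'$ minimizes $\sum_ud_u$, where $d_u=\mathbb E|X_u-X_u'|$.

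Fix $u$, and resample $(X_u,X_u')$ using the quantile coupling of the two conditional laws given the other coordinates. The result is again a coupling of $\mu$ and $\mu'$, and only $d_u$ changes. Both conditional energies are $a_u$-convex. Their difference has Lipschitz constant at most $\sum_wJ_{uw}|X_w-X_w'|+|\eta|\mathbf 1_{u=v}$. Minimality therefore implies

$$a_ud_u\le\sum_wJ_{uw}d_w+|\eta|\mathbf 1_{u=v}.$$

Thus $Ad\le|\eta|e_v$ entrywise. Since $A^{-1}$ has nonnegative entries,

$$|\mathbb E_{\mu'}x_u-\mathbb E_\mu x_u|\le d_u\le|\eta|\,(A^{-1})_{uv}.$$

Divide by $|\eta|$ and let $\eta\to0$. □

*Proof of Lemma 3.4.* We use two published facts.

1. (Helffer and Sjöstrand, 1994.) Let $\mu\propto e^{-U}$ on $\mathbb R^n$, where $U$ is smooth and strongly convex and its derivatives of every order at least two are bounded. Let $\mathcal L=-\sum_v\partial_v^2+\nabla U\cdot\nabla$. This is a nonnegative self-adjoint operator on $L^2(\mu)$, and we let it act componentwise on $L^2(\mu;\mathbb R^n)$. Regarding the basis vectors as constant functions,
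$$\operatorname{Cov}_\mu(x_u,x_v)=\big\langle e_u,(\mathcal L+\nabla^2U)^{-1}e_v\big\rangle .$$

2. (Chebyshev; see Demko et al., 1984.) There is a polynomial $p$ of degree at most $g-1$ such that
$$\sup_{\lambda\le s\le\lambda+L}\Big|\frac1s-p(s)\Big|\le\varepsilon:=\frac{L}{2\lambda(\lambda+L)}\,q^{g-1}.$$

We first reduce to the smooth setting of Fact 1. Write $U_i(x)=\lambda x^2/2+\psi_i(x)$. Replace $\psi_i$ by $\inf_{z\in I_i}\{\psi_i(z)+k|x-z|\}$. Then convolve this function and each $U_\alpha$ with an even mollifier of width $k^{-2}$. The resulting model is still $(\lambda,L)$-convex and satisfies the hypotheses of Fact 1. As $k\to\infty$, its unnormalized density converges almost everywhere to the original one and is dominated by a fixed Gaussian function. The covariances therefore converge.

In the smooth setting, write $\mathcal L+\nabla^2U=T+W$. Here $T=\mathcal L+\operatorname{diag}(U_v'')$, and $W$ is multiplication by $\nabla^2\sum_\alpha U_\alpha$. Then $T\succeq\lambda I$ and $0\preceq W\preceq LI$. The operator

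$$X=\lambda\big(I+T^{-1/2}WT^{-1/2}\big)$$

has spectrum in $[\lambda,\lambda+L]$, and $(T+W)^{-1}=\lambda T^{-1/2}X^{-1}T^{-1/2}$. By Fact 2,

$$\big\|(T+W)^{-1}-\lambda T^{-1/2}p(X)T^{-1/2}\big\|\le\varepsilon .$$

The operator $T$ acts separately on each component, and $W$ couples only variables that share a factor. Since $p$ has degree less than $g$, the $(u,v)$ block of $T^{-1/2}p(X)T^{-1/2}$ vanishes for distinct $u,v\in F$.

Compress the last inequality to the span of the orthonormal constant functions $e_u$, $u\in F$. It shows that the covariance matrix of $(x_u)_{u\in F}$ is a diagonal matrix plus a symmetric matrix $E$ with $\|E\|\le\varepsilon$. Hence

$$\Big|\sum_{u\ne v\in F}\operatorname{Cov}(x_u,x_v)\Big|=\big|\mathbf 1^TE\mathbf 1-\operatorname{tr}E\big|\le2|F|\varepsilon .\qquad\square$$
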